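# How Short Can a Test Be? A Square-Root Law for Team Selection with One Test Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of a team of $k$ agents, with independent scalar performances, from one test score per agent. Sekar, Vojnovic and Yun obtain a constant-factor approximation from the replication score, which is the expected grade of a test consisting of $k$ independent trials. We determine how far this test can be shortened when any grading rule is allowed and scores are exact expectations.

For best-shot production, no algorithm that uses one $r$-trial score can guarantee more than $r^2/k$ of the optimum. This bound is asymptotically attained when $r=o(\sqrt k)$. Without negative marking, the guarantee is at most $er/k$.

Conversely, for every symmetric monotone submodular production function that is nondecreasing in each performance, a test of $O(\varepsilon^{-3}\sqrt k)$ trials reproduces the replication score within a factor $1\pm\varepsilon$. This fails for two-dimensional performances. We also determine the optimal guarantee, up to constants, for all $r\le\sqrt k$ and all homogeneous production functions in this class whose replication scores are good.

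## 1 Introduction

In the stochastic model of team production, agent $i$ has a random performance $X_i\sim F_i$, independent of the others. A team $S$ has utility $u(S)=\mathbb E[g(\{X_i:i\in S\})]$, and the problem is to

$$\text{maximize } u(S)\quad\text{subject to } |S|=k. \tag{1}$$

A test-score algorithm solves (1) after seeing only one number per agent. Sekar, Vojnovic and Yun [SVY16] use the replication score

$$a^k(F)=\mathbb E\big[g(\{X^{(1)},\dots,X^{(k)}\})\big],\qquad X^{(1)},\dots,X^{(k)}\text{ independent with law }F.$$

Ranking by this score is a $1/7.328$-approximation for a broad class of production functions.

**The Length of a Test.** The replication test grades $k$ attempts by the same agent together. The mean score grades a single attempt, and it can lose a factor $k$. These are only two of many possible tests. A designer could grade $r$ attempts by an arbitrary function, which need not resemble $g$ or be monotone. We ask what the best such test achieves.

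One might expect $r$ to have to be of order $k$, since outcomes of probability $1/k$ can dominate the value of a team. The correct order turns out to be $\sqrt k$.

**Summary of Contributions.** Throughout, $g$ is symmetric, monotone, submodular, and nondecreasing in each performance.

- *Lower bounds.* For best-shot production, any algorithm that uses one $r$-trial score has guarantee at most $r^2/k$. We prove a corresponding bound for every homogeneous $g$, and a stronger one when negative marking is forbidden (Theorem 1). The bound $r^2/k$ also holds for shortlisting by any finite battery of tests, provided none of them scores an agent below one who always produces zero (Theorem 2).
- *A short replication test.* For scalar performances, $O(\varepsilon^{-3}\sqrt k)$ trials reproduce $a^k$ within a factor $1\pm\varepsilon$ (Theorem 3). The guarantee of [SVY16] for (1) therefore holds, up to $O(\varepsilon)$, with a quadratically shorter test.
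- *The full trade-off.* The general lower bound is tight up to constants for homogeneous $g$ with good replication scores. For best-shot production its leading constant is also tight (Theorem 4).
- *Two skills.* With performances in $\mathbb R_+^2$, approximating $a^k$ within a constant factor can require $\Omega(k)$ trials (Theorem 5).

As in [SVY16], scores are exact expectations. Length counts the performances that are graded jointly. It does not count the repetitions needed to estimate a score.

**Related Work.** Kleinberg and Raghu [KR15] introduced test scores for team selection. They proved that no score beats $8/9$ for best-shot production, and that some other submodular objectives admit no constant guarantee. The bounds for constant elasticity of substitution (CES) production in [SVY16] concern two particular scores, the mean and the quantile score.

Later work treats a wider class of functions [SVY21], budgets and estimation noise [LVY21], and sketches by discretized distributions [VW22]. Mehta et al. [MNPR20] rank by the top $1/\sqrt k$ quantile under a monotone hazard rate assumption. We make no such assumption. To our knowledge, none of these works bounds what all tests of a given length can achieve. The least length of a score is the *degree* of a statistical functional in the sense of Halmos [Hal46].

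The closest technique is approximate inclusion–exclusion. Linial and Nisan [LN90] show that, for $r\le\sqrt k$, intersections of at most $r$ out of $k$ events determine the probability of the union within a factor $\Theta(k/r^2)$; see also [NS94]. We take the use of Chebyshev polynomials and Markov's inequality from this line of work. It already explains why the order $r^2/k$ is attainable for best-shot production.

Two further difficulties arise here. First, a score need not approximate any utility, so the lower bound must allow arbitrary nonlinear rescalings. Second, general production functions cannot be extrapolated from small teams (Appendix A), so the construction needs a different idea. We also use Jackson's kernel on the sphere [NS64], a correlation-gap argument in the spirit of [ADSY10], and the averaging over subspaces of [KNP07].

**Outline of the Paper.** Section 2 gives the model and three lemmas. Section 3 states the results, and Section 4 concludes. Examples and proofs are in the appendices.

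## 2 Model and Preliminary Results

### 2.1 Production Functions

A production function $g$ is a Borel function on finite multisets of $\mathbb R_+$, with $g(\emptyset)=0$. All distributions satisfy $\mathbb E[g(\{X\})]<\infty$. We always assume:

**(S)** $0\le g(B\cup\{x\})-g(B)\le g(A\cup\{x\})-g(A)$ for multisets $A\subseteq B$.

**(I)** $g$ is nondecreasing in each performance.

We use three standard consequences of (S). The function $g$ is subadditive. The sequence $n\mapsto a^n(F)$ is nondecreasing and concave, with $a^0=0$. Keeping each element of $A$ with probability $c$ retains expected value at least $c\,g(A)$.

Some results also assume one or both of the following:

**(H)** $g(\lambda A)=\lambda g(A)$ for $\lambda\ge0$, and $g(\{1\})=1$.

**(G)** Replication scores are $(p,q)$-good: $p\min_{i\in S}a^k(F_i)\le u(S)\le q\max_{i\in S}a^k(F_i)$ for all teams of size $k$ and all distributions.

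Theorem 2 of [SVY16] proves (G), with $(p,q)=(1-1/e,4)$, under that paper's conditions (S), (M) and (B).

Under (H), let $w(n)$ be the value of $n$ performances equal to $1$, interpolated linearly between integers. Put

$$\kappa(y)=w(y)/y .$$

Thus $\kappa$ is output per head. The function $w$ is concave and nondecreasing, and $\kappa\le1$ is nonincreasing. For best-shot production, $g=\max$ and $\kappa(y)=\min\{1,1/y\}$.

### 2.2 Tests of Bounded Length

**Definition 1.** An *$r$-trial score* has the form
$$\sigma(F)=\mathbb E[\varphi(X^{(1)},\dots,X^{(r)})],$$
where the trials are independent with law $F$, and the grade $\varphi:\mathbb R_+^r\to\mathbb R$ may depend on $g$ and $k$. The test has *no negative marking* if $\varphi\ge\varphi(0,\dots,0)$ everywhere.

An algorithm sees $\sigma(F_1),\dots,\sigma(F_n)$ and outputs $k$ agents. It may be randomized and computationally unbounded. It has *guarantee* $\rho$ if its expected utility is at least $\rho\,u(\mathrm{OPT})$ on every instance, for every $n$. *Ranking* is the algorithm that selects the $k$ largest scores. We write $\mathbf 0$ for the point mass at zero.

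### 2.3 Three Tools

The first lemma shows that any successful algorithm forces its score to order agents approximately correctly.

**Lemma 1.** *Assume (H), and consider only finitely supported distributions on $[0,1]$. Suppose an algorithm has guarantee $\rho>0$ using an $r$-trial score with $\sigma(\mathbf 0)=0$. After replacing $\sigma$ by $-\sigma$ if necessary, we have $\sigma\ge0$ and*
$$\sigma(F)\ge\sigma(G)\ \Longrightarrow\ a^k(F)\ge\rho\,a^k(G).$$

The second is essentially Corollary 1 of [SVY16].

**Lemma 2.** *Assume (G), and let $c_1a^k\le\sigma\le c_2a^k$ with $c_1>0$. Then ranking by $\sigma$ has guarantee $c_1p/(c_1p+c_2q)$.*

For the third, let $Q(t)=\inf\{x\ge0:\Pr[X>x]\le t\}$ be the upper quantile function of $F$. It is nonincreasing, and it maps a uniform variable to a variable with law $F$. A random variable on $[0,1]$ has *cost* $n$ if its density is a polynomial of degree $n-1$.

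**Lemma 3.** *Let $U_1,\dots,U_J$ be independent, with total cost at most $r$. Let $\Gamma$ be Borel, with $0\le\Gamma(y)\le C\sum_j g(\{y_j\})$ for some $C$. Then $F\mapsto\mathbb E[\Gamma(Q(U_1),\dots,Q(U_J))]$ is an $r$-trial score.*

## 3 Approximation Guarantees of Short Tests

### 3.1 Lower Bounds

**Theorem 1.** *Assume (S), (I) and (H). Suppose an algorithm has guarantee $\rho$ using one $r$-trial score. Then:*

*(a) $\rho\le4\kappa(k/r^2)$.*

*(b) For best-shot production, $\rho\le r^2/k$.*

*(c) If the test has no negative marking, $\rho\le e\,\kappa(k/r)$.*

*These bounds hold even if all distributions are finitely supported on $[0,1]$.*

For best-shot production, a constant guarantee therefore needs $\Omega(\sqrt k)$ trials. Without negative marking it needs $\Omega(k)$ trials, so among such tests the replication test has the optimal order of length.

One could try to evade the bound by running several tests and examining the leaders of each in detail. This does not help.

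**Theorem 2.** *Consider best-shot production. Fix $\ell\ge k$ and any finite family of $r$-trial scores, each satisfying $\sigma(F)\ge\sigma(\mathbf 0)$ for all $F$. Each score shortlists its top $\ell$ agents, with ties going to the smaller index. For every $\varepsilon>0$ there is an instance in which every team of $k$ agents from the union of the shortlists has utility at most $(r^2/k+\varepsilon)\,u(\mathrm{OPT})$.*

### 3.2 Shortening the Replication Test

The next result needs neither (H) nor (G).

**Theorem 3.** *Assume (S) and (I). For every $k$ and $\varepsilon\in(0,1)$, there is a score $\sigma$ with $O(\varepsilon^{-3}\sqrt k)$ trials such that*
$$(1-\varepsilon)\,a^k(F)\le\sigma(F)\le(1+\varepsilon)\,a^k(F)\qquad\text{for all }F.$$
*The implied constant is absolute.*

The construction simulates a team of $k$ replicas from a geometric sequence of quantiles. Reading the quantile at tail probability $s$ costs about $s^{-1/2}$ trials. Summing these costs over $s\ge1/k$ gives order $\sqrt k$.

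By Lemma 2, under (G), ranking by this score has guarantee $p/(p+q)-O(\varepsilon)$. For $(p,q)=(1-1/e,4)$, this recovers the constant of [SVY16].

### 3.3 Matching Guarantees for Every Length

**Theorem 4.** *Let $1\le r\le\sqrt k$ and $K=k/r^2$.*

*(a) Under (S), (I), (H) and (G), ranking by a suitable $r$-trial score has guarantee $\Omega\big((p/q)\,\kappa(K)\big)$.*

*(b) For best-shot production, ranking by a suitable $r$-trial score has guarantee $\big(1-O(K^{-1/3})\big)\,r^2/k$.*

*The implied constants are absolute.*

Under the assumptions of (a), with $p/q$ constant, the optimal guarantee is therefore $\Theta(\kappa(k/r^2))$. Up to constants, selecting $k$ agents with $r$ trials is as hard as selecting $k/r^2$ agents with one trial.

### 3.4 Agents with Two Skills

Theorem 3 depends on performances being totally ordered.

**Theorem 5.** *For every $k\ge3$ there is a function $g$ on multisets of $\mathbb R_+^2$, satisfying (S) and the coordinatewise version of (I), with the following property. If $D\ge1$ and an $r$-trial score satisfies $a^k/D\le\sigma\le a^k$ for all distributions, then $D\ge(k-2)/(9r)$.*

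This statement concerns approximation of the replication score. We do not claim that this $g$ satisfies (G).

## 4 Conclusion

For scalar performances, under (S) and (I), the replication test can be shortened from $k$ trials to order $\sqrt k$. Best-shot production shows that no single score can do better, and that the saving requires negative marking.

Our hard instances depend on the test and may use widely separated performance levels. The lower bounds do not cover randomly drawn tests, or algorithms that combine several scores arithmetically. These cases remain open, as does the optimal dependence on $\varepsilon$ in Theorem 3.

## A Catalogue of Examples

The following functions satisfy (S), (I) and (H). They also satisfy (G) with absolute constants [SVY16, SVY21]. For $r\le\sqrt k$, Theorems 1 and 4 give:

| Production function | $w(n)$, $n\ge1$ | Optimal guarantee with one $r$-trial score |
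|---|---|---|
| Best-shot | $1$ | $\big(1-O((r^2/k)^{1/3})\big)\,r^2/k$ |
| Sum of the top $m$ values | $\min\{n,m\}$ | $\Theta(\min\{1,mr^2/k\})$ |
| CES: $(\sum_i x_i^\beta)^{1/\beta}$, $\beta\ge1$ | $n^{1/\beta}$ | $\Theta\big((r^2/k)^{1-1/\beta}\big)$ |

For CES production, Theorem 5 of [SVY16] shows that the mean score has guarantee $k^{-(1-1/\beta)}$. By Theorem 1(a), no one-trial score improves on it by more than a factor $4$.

Top-$m$ production shows why extrapolation from small teams is insufficient. For $r\le m$, the scores $a^1,\dots,a^r$ are all multiples of the mean. Together they can therefore guarantee at most $4m/k$. With $m=r=\lceil k^{1/3}\rceil$ this is $O(k^{-2/3})$, whereas the best $r$-trial score has a constant guarantee.

## B Proof of Lemmas

### B.1 Proof of Lemma 1

First suppose $\sigma(F)=\sigma(G)$. Give the algorithm $n$ copies of this score. The $k$ agents least likely to be selected have total selection probability at most $k^2/n$. Assign them law $G$, and assign all other agents law $F$.

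By subadditivity, the expected utility is at most $a^k(F)+(k^2/n)\,a^k(G)$. The optimum is at least $a^k(G)$. Letting $n\to\infty$ gives $a^k(F)\ge\rho\,a^k(G)$.

Every $G\ne\mathbf 0$ has $a^k(G)>0$, and hence $\sigma(G)\ne0$. These distributions form a convex set, and $\sigma$ is a polynomial along each segment. So $\sigma$ has constant sign on this set, and we take the sign to be positive.

Finally, let $\sigma(F)\ge\sigma(G)$. By continuity, some mixture $F'=\lambda F+(1-\lambda)\mathbf 0$ has $\sigma(F')=\sigma(G)$. Then $a^k(F)\ge a^k(F')\ge\rho\,a^k(G)$. ∎

### B.2 Proof of Lemma 2

Let $S^*$ be the selected team and $\tau$ its smallest score. Then $u(S^*)\ge p\tau/c_2$.

Pad $\mathrm{OPT}\setminus S^*$ to size $k$ with replicas of an agent whose score is $\tau$. The padded team has utility at most $q\tau/c_1$. Subadditivity gives
$$u(\mathrm{OPT})\le u(S^*)+q\tau/c_1\le\Big(1+\frac{c_2q}{c_1p}\Big)u(S^*).\qquad∎$$

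### B.3 Proof of Lemma 3

The minimum of $i$ independent uniform variables has density $i(1-t)^{i-1}$. Its image under $Q$ is distributed as the maximum of $i$ trials. For $1\le i\le n$, these densities form a basis of the polynomials of degree below $n$.

Hence, if $U_j$ has cost $n_j$, the law of $Q(U_j)$ is a linear combination of the laws of maxima of $i\le n_j$ trials. The coefficients $b_{j,i}$ do not depend on $F$.

Take disjoint blocks of $n_1,\dots,n_J$ trials, and let $M_{j,i}$ be the maximum of the first $i$ trials in block $j$. By independence, the grade
$$\varphi=\sum_{i_1,\dots,i_J}\Big(\prod_j b_{j,i_j}\Big)\Gamma(M_{1,i_1},\dots,M_{J,i_J})$$
has the required expectation. The bound on $\Gamma$ makes each term integrable. ∎

## C Proof of Theorems

Let $T_n$ be the Chebyshev polynomial of degree $n$. We use two classical inequalities [Riv90]. If $\deg f\le n$ and $|f|\le1$ on $[-1,1]$, then:

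- **Chebyshev:** $|f(y)|\le T_n(|y|)$ for $|y|\ge1$.
- **V. Markov:** $|f^{(m)}(y)|\le T_n^{(m)}(1)\le n^{2m}$ for $|y|\le1$ and $1\le m\le n$.

### C.1 Proof of Theorem 1

Subtract a constant from the grade so that $\sigma(\mathbf 0)=0$. For a *level* $h\in(0,1]$, let $B(h,x)$ be the law that equals $h$ with probability $x$ and zero otherwise. Let $L(h,\mu)=B(h,\mu/h)$, which has mean $\mu$.

Zero performances contribute nothing, by (H) and (S). So $a^k(B(h,x))=h\,\mathbb E[w(\mathrm{Bin}(k,x))]$. It follows that

$$a^k(B(h,x))\le h\,w(kx),\qquad a^k(L(h,\mu))=(1+o(1))\,k\mu, \tag{2}$$

where the second statement is for fixed $h$ and $\mu\to0$.

Suppose $\sigma\ge0$. Then $P_h(x)=\sigma(B(h,x))$ is a polynomial of degree at most $r$. It is nonnegative on $[0,1]$ and vanishes at zero. If $P_h\not\equiv0$, write its lowest term as $(c_hhx)^{m_h}$, where $c_h>0$ and $1\le m_h\le r$. Then, for fixed $h$,

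$$\sigma(L(h,\mu))=(1+o(1))(c_h\mu)^{m_h}\qquad(\mu\to0). \tag{3}$$

If $P_h\equiv0$, put $m_h=c_h=0$.

The grade may depend on the level in an arbitrary way. The next lemma extracts enough regularity from it.

**Lemma 4.** *Fix finitely many nonnegative $r$-trial scores that vanish at $\mathbf 0$, and fix $\gamma\in(0,1/2)$. There are levels $H_0,H$ and a sequence of levels $h\to0$ such that each score satisfies one of the following:*

*(i) $\sigma(L(H,\mu))\le\sigma(L(H_0,\gamma\mu))$ for all sufficiently small $\mu$.*

*(ii) $m_h=m_H\ge1$ and $c_h\ge(1-\gamma)c_H$ for all $h$ in the sequence.*

*Proof.* Choose $h_1>h_2>\cdots\to0$ along which, for each score, $m_h$ is constant and $c_h$ converges in $[0,\infty]$. Take $H_0=h_1$ and $H=h_n$, with $n$ large.

If $m_h=0$, both sides of (i) vanish. If $m_h\ge1$ and the limit is zero, then $c_H<\gamma c_{H_0}$ for large $n$, and (3) gives (i).

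Otherwise $(1-\gamma)c_H$ is strictly below the limit for large $n$. Then (ii) holds after discarding finitely many terms of the sequence. ∎

**Lemma 5.** *Let $\sigma\ge0$ and $m=m_h\ge1$. In each of the following cases there is $x\in(0,1]$ with $P_h(x)\ge(c_h\mu)^m$:*

*(a) $\mu=hx/4$, with $x\ge1/r^2$.*

*(b) $\mu=h/r^2$.*

*(c) $\mu=hx/e$, with $x=1/r$, provided the test has no negative marking.*

*Proof.* (a) For $r=1$, take $x=1$. For $r\ge2$, the polynomial $R(x)=P_h(x)/x^m$ has degree at most $r-1$. Chebyshev's inequality, transferred to $[r^{-2},1]$, gives
$$(c_hh)^m=R(0)\le T_{r-1}\Big(\frac{r^2+1}{r^2-1}\Big)\max_{[r^{-2},1]}R .$$
The Chebyshev factor equals $\cosh\big((r-1)\ln\frac{r+1}{r-1}\big)\le\cosh2<4$. At a maximizer $x$ we obtain $P_h(x)\ge(c_hhx)^m/4\ge(c_hhx/4)^m$.

(b) Let $M=\max_{[0,1]}P_h$. Apply Markov's inequality at $y=-1$ to $f(y)=2P_h((1+y)/2)/M-1$. This gives
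$$(c_hh)^m=\frac{P_h^{(m)}(0)}{m!}\le\frac{2^{m-1}}{m!}\,Mr^{2m}\le Mr^{2m}.$$

(c) Here $P_h(x)=\sum_j b_jx^j(1-x)^{r-j}$ with all $b_j\ge0$. The first nonzero coefficient is $b_m=(c_hh)^m$. Therefore
$$P_h(1/r)\ge(c_hh/r)^m(1-1/r)^{r-1}\ge(c_hh/r)^m/e,$$
where $0^0=1$. ∎

To prove the theorem, assume $\rho>0$. Apply Lemma 1, and then Lemma 4 to the single score $\sigma$. A test without negative marking needs no change of sign.

In case (i), Lemma 1 and (2) give $\rho\le\gamma$.

In case (ii), take $x$ and $\mu$ from Lemma 5 for each $h$ in the sequence. Since $\mu\le h\to0$, equation (3) shows that, for small $h$,

$$\sigma\big(L(H,(1-2\gamma)\mu)\big)\le\big((1-\gamma)c_H\mu\big)^{m_H}\le(c_h\mu)^{m_h}\le\sigma(B(h,x)). \tag{4}$$

Lemma 1 and (2) now give
$$\rho\le\frac{1+o(1)}{1-2\gamma}\cdot\frac{h\,w(kx)}{k\mu}.$$
We evaluate the last factor for each choice in Lemma 5:

- Choice (a) gives $4\kappa(kx)\le4\kappa(k/r^2)$.
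- Choice (b) gives at most $r^2/k$ for best-shot production, since $w\le1$.
- Choice (c) gives $e\kappa(k/r)$.

Letting $h\to0$ and then $\gamma\to0$ proves all three bounds. ∎

### C.2 Proof of Theorem 2

Normalize each score to vanish at $\mathbf 0$, and apply Lemma 4 to the whole family. For a small $h$ in the sequence, put
$$\mu'=(1-2\gamma)h/r^2,\qquad G=L(H,\mu').$$

For each score we choose a law that scores at least as highly as $G$. In case (i), take $L(H_0,\gamma\mu')$. In case (ii), take $B(h,x)$ with $x$ from Lemma 5(b), and use (4).

The instance consists of $\ell$ agents of each chosen law, followed by $k$ agents of law $G$. No agent of law $G$ is shortlisted.

In a shortlisted team, the maximum over the agents of level $h$ is at most $h$. The other agents have total mean at most $k\gamma\mu'$. The optimum is at least $a^k(G)=(1+o(1))k\mu'$. As $h\to0$, the ratio is thus at most
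$$(1+o(1))\Big(\frac{r^2}{(1-2\gamma)k}+\gamma\Big).$$
Choose $\gamma$ and then $h$ small enough. ∎

### C.3 Proof of Theorem 3

Put $A_n(t)=(1-T_n(1-2t))/2$, so that $A_n(\sin^2\theta)=\sin^2n\theta$. We have

$$0\le A_n(t)\le\min\{1,n^2t\}\ \text{ on }[0,1],\qquad A_n(t)\ge\frac4{\pi^2}n^2t\ \text{ on }[0,n^{-2}]. \tag{5}$$

For the last bound, $\sin\theta\le1/n$ with $\theta\in[0,\pi/2]$ implies $n\theta\le\pi/2$. Hence $\sin n\theta\ge(2/\pi)\,n\sin\theta$.

We first construct cheap random variables that are localized at scale $s$.

**Lemma 6.** *For $s,\delta\in(0,1]$ there are random variables $U$ and $V$, each of cost at most $92/(\delta\sqrt s)$, such that*
$$\mathbb E|s/U-1|\le\delta$$
*and, for all $t\in[0,1]$,*
$$(1-\delta)\min\{s,t\}\le s\Pr[V\le t]\le\min\{s,t\}.$$

*Proof.* Put $\eta=\delta\sqrt s/6$ and $n=\lceil5/\eta\rceil$. Let $f$ be the density on $[0,1]$ proportional to $(A_n(t)/t)^3$. It is a polynomial of degree $3(n-1)\le90/(\delta\sqrt s)$.

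By (5), before normalization its mass is at least $(4/\pi^2)^3n^4$ and its first moment is at most $3n^2/2$. Hence $\int tf(t)\,dt\le25/n^2\le\eta^2$.

Consider a sphere of diameter $1$ in $\mathbb R^3$, with its uniform probability measure and a pole $o$. By Archimedes' theorem, the squared distance from a uniform point to any fixed point of the sphere is uniform on $[0,1]$.

Given a possibly random point $z$, draw $z'$ with density $f(|z-z'|^2)$. The distance $D=|z-z'|$ is independent of $z$, and $\mathbb E[D^2]\le\eta^2$. Put $W=|z-o|^2$ and $W'=|z'-o|^2$, so that $|\sqrt{W'}-\sqrt W|\le D$.

Whatever the law of $z$, the density of $W'$ is a polynomial of degree at most $\deg f$. To see this, note that $|z-z'|^2$ is affine in $z'$ on the sphere. So the density of $z'$ is a polynomial of degree at most $\deg f$ in its coordinates. Now average over rotations about the axis. The axial coordinate is affine in $W'$. A monomial of degree $d$ in the other two coordinates averages to zero if $d$ is odd, and to a multiple of $(W'(1-W'))^{d/2}$ if $d$ is even.

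*Construction of $U$.* Fix $z$ with $W=s$. Then
$$\mathbb E|W'-s|\le2\sqrt s\,\eta+\eta^2\le s\delta/2,$$
so $\mathbb E[W']\ge s/2$. Let the density of $U$ be that of $W'$ multiplied by $t/\mathbb E[W']$. This raises the degree by one, and
$$\mathbb E|s/U-1|=\mathbb E|s-W'|\,/\,\mathbb E[W']\le\delta.$$

*Construction of $V$.* Take $z$ uniform. Then $(W,W')$ is exchangeable, with uniform marginals. Let $V$ have the law of $W'$ given $W\le s$. With $a=\min\{s,t\}$ and $b=\max\{s,t\}$,
$$s\Pr[V\le t]=\Pr[W\le a,\,W'\le b]=a-\Pr[W\le a,\,W'>b].$$

The event $W'>b$ requires $\sqrt W>\sqrt b-D$. Given $D$ and $W\le a$, the variable $W$ is stochastically smaller than a uniform variable on $[0,b]$. So the conditional probability of this requirement is at most $2D/\sqrt b$. The subtracted term is therefore at most $2a\eta/\sqrt s\le\delta a$. ∎

**The simulated team.** Fix $s\in(0,1]$ and $\delta\in(0,1/4]$. Let $s_j=\min\{1,s(1+\delta)^j\}$, and let $J$ be the first index $j\ge0$ with $s_j=1$. Put
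$$\theta=(1+\delta)^{-1/4},\qquad\delta_j=\delta(1-\theta)\theta^{j-1}.$$
Take the following variables, all independent:

- $U_j$ from Lemma 6 with parameters $(s_j,\delta_j)$, for $1\le j\le J$.
- Copies $V_1,V_2,\dots$ of $V$ from Lemma 6 with parameters $(s,\delta)$.
- A multinomial vector $(N_0,\dots,N_J)$, with $k$ draws and probabilities $s,\ s_1-s_0,\dots,s_J-s_{J-1}$.

Put $Z_i=Q(V_i)$. Let $\mathcal Y$ contain $N_j$ copies of $Q(U_j)$ for each $j\ge1$. Define
$$\bar a=\mathbb E\big[g(\mathcal Y\cup\{Z_1,\dots,Z_{N_0}\})\big].$$

**Lemma 7.** *The variables $U_1,\dots,U_J$ have total cost $O(\delta^{-3}s^{-1/2})$, and*
$$(1-3\delta)\,a^k(F)\le\bar a\le(1+\delta)\,a^k(F).$$

*Proof.* We have $s_j\ge s\theta^{-4(j-1)}$ and $1-\theta\ge\delta/8$. The total cost is thus at most
$$\sum_{j\ge1}\frac{92\,\theta^{j-1}}{\delta(1-\theta)\sqrt s}=O(\delta^{-3}s^{-1/2}).$$

For a law $\nu$ on $(0,1]$, let $\Phi(\nu)$ be the expected value of $g$ on the images under $Q$ of $k$ independent draws from $\nu$. The uniform law gives $a^k(F)$. We claim that, for $c\in[0,1]$,

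$$\nu'(0,t]\ge c\,\nu(0,t]\ \text{ for all }t\quad\Longrightarrow\quad\Phi(\nu')\ge c\,\Phi(\nu). \tag{6}$$

Indeed, keep each draw from $\nu$ with probability $c$, and regard deleted draws as $+\infty$. By (S), the retained draws have expected value at least $c\,\Phi(\nu)$. By stochastic dominance, each thinned draw can be coupled with a draw from $\nu'$ that is no larger. Since $Q$ is nonincreasing, (S) and (I) give (6).

Conditionally on the $U_j$, the simulated team is the image under $Q$ of $k$ independent draws from
$$\nu_U=s\cdot\mathrm{Law}(V)+\sum_{j=1}^J(s_j-s_{j-1})\cdot(\text{point mass at }U_j).$$
Thus $\bar a=\mathbb E[\Phi(\nu_U)]$. Put $\Lambda=\sum_j|s_j/U_j-1|$, so that $\mathbb E[\Lambda]\le\sum_j\delta_j\le\delta$. We show that, for all $t\in(0,1]$,

$$\frac{1-\delta}{1+\delta}(1-\Lambda)\,t\le\nu_U(0,t]\le(1+\Lambda)\,t. \tag{7}$$

*Upper bound.* If no $U_j$ is at most $t$, then $\nu_U(0,t]=s\Pr[V\le t]\le t$. Otherwise, let $j$ be the largest index with $U_j\le t$. Then $\nu_U(0,t]\le s_j\le(1+\Lambda)U_j\le(1+\Lambda)t$.

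*Lower bound.* We may assume $\Lambda<1$. Put $t'=(1-\Lambda)t$. If $t'<s$, the first term of $\nu_U$ contributes at least $(1-\delta)t'$. Otherwise, let $j\le J$ be the largest index with $s_j\le t'$. For $1\le i\le j$ we have $U_i\le s_i/(1-\Lambda)\le t$. Hence
$$\nu_U(0,t]\ge(1-\delta)s+(s_j-s)\ge(1-\delta)s_j\ge\frac{1-\delta}{1+\delta}\,t'.$$

This proves (7). Apply (6) in both directions and take expectations. The lemma follows because $(1-\delta)^2/(1+\delta)\ge1-3\delta$. ∎

To prove the theorem, take $s=1/k$, $\delta=\varepsilon/4$ and $\ell=\lceil1/\delta\rceil$. Define
$$\sigma(F)=\mathbb E\big[g(\mathcal Y\cup\{Z_1,\dots,Z_{\min\{N_0,\ell\}}\})\big].$$
After averaging over the multinomial vector, Lemma 3 applies to $U_1,\dots,U_J,V_1,\dots,V_\ell$. So $\sigma$ needs $O(\delta^{-3}\sqrt k)$ trials.

Let $b=\mathbb E[g(\{Z_1\})]$. Since $N_0\sim\mathrm{Bin}(k,1/k)$, we have $\mathbb E[N_0^2]\le2$ and $\bar a\ge b\Pr[N_0\ge1]\ge b/2$. By subadditivity and the inequality $(x-\ell)^+\le x^2/(4\ell)$,
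$$0\le\bar a-\sigma\le b\,\mathbb E[(N_0-\ell)^+]\le\frac b{2\ell}\le\delta\bar a .$$
Lemma 7 now gives $(1-4\delta)a^k\le\sigma\le(1+\delta)a^k$. ∎

### C.4 Proof of Theorem 4

**Proof of (a).** Use the simulated team with $\delta=1/6$. The variables $U_1,\dots,U_J,V_1$ have total cost at most $C/\sqrt s$, for an absolute constant $C\ge1$.

If $r\ge C$, take $s=C^2/r^2$. If $r<C$, take $s=1$ and let $V$ be uniform, so that $J=0$ and the cost is one. In both cases the cost is at most $r$, and $M=ks$ satisfies $1\le K\le M\le C^2K$. By Lemma 3,
$$\sigma(F)=\mathbb E[w(N_0)]\,\mathbb E[Z_1]+\mathbb E[g(\mathcal Y)]$$
is an $r$-trial score.

*Upper bound on $\sigma$.* Put $b_n=\mathbb E[g(\{Z_1,\dots,Z_n\})]$. Add $n$ identical copies of $Z_{n+1}$ to $\{Z_1,\dots,Z_n\}$. By (H), (S) and the concavity of $b_n$,
$$w(n)\,\mathbb E[Z_1]\le b_n+n(b_{n+1}-b_n)\le2b_n .$$
Averaging over $n=N_0$ gives $\sigma\le3\bar a\le\frac72a^k$.

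*Lower bound on $\sigma$.* Concavity and monotonicity give $w(n)\ge w(M)\min\{1,n/M\}$. Also $\min\{1,x\}\ge x-x^2/4$, while $\mathbb E[N_0]=M$ and $\mathbb E[N_0^2]\le2M^2$. Hence $\mathbb E[w(N_0)]\ge w(M)/2$.

Subadditivity gives $\bar a\le M\,\mathbb E[Z_1]+\mathbb E[g(\mathcal Y)]$. Therefore
$$\sigma\ge\frac{\kappa(M)}2\,\bar a\ge\frac{\kappa(K)}{4C^2}\,a^k .$$
Lemma 2 completes the proof.

**Proof of (b).** We may assume $K\ge8$. Put $\delta=K^{-1/3}$ and $R=\frac1r\sum_{j=1}^rA_j$. We first check that

$$R(t)\ge\tfrac18\min\{1,r^2t\}. \tag{8}$$

For $t\le r^{-2}$, this follows from (5) and $\sum_{j\le r}j^2\ge r^3/3$. For $t=\sin^2\theta\ge r^{-2}$, it follows from
$$\sum_{j=1}^r\sin^2j\theta=\frac{2r+1}4-\frac{\sin((2r+1)\theta)}{4\sin\theta}\ge\frac r4 .$$

Define
$$P=(1-\delta)A_r+\delta R,\qquad\sigma(F)=\int_0^\infty P(\Pr[X>y])\,dy .$$
Since $P(0)=0$, the polynomial $P$ is a linear combination of $1-(1-t)^j$ for $1\le j\le r$. So $\sigma$ is the same combination of $a^1,\dots,a^r$, and it is an $r$-trial score.

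Let $S^*$ be the selected team and $\tau$ its smallest score. If $\tau=0$, then (8) shows that every unselected agent is almost surely zero, so $S^*$ is optimal. Assume $\tau>0$.

*Selected agents.* Since $P(t)\le\min\{1,r^2t\}$, every $i\in S^*$ satisfies
$$\tau\le y+r^2\,\mathbb E[(X_i-y)^+]\qquad\text{for all }y\ge0.$$
Let $v_j$ be the expected maximum of the first $j$ selected agents, with $v_0=0$. Apply the inequality to the $j$-th agent, with $y$ equal to the maximum of the preceding agents. By independence, $v_j-v_{j-1}\ge(\tau-v_{j-1})/r^2$. Hence
$$u(S^*)\ge\big(1-(1-r^{-2})^k\big)\tau\ge(1-e^{-K})\,\tau .$$

*Unselected agents.* Put $y_0=8\tau/\delta^2$. For $i\notin S^*$, inequality (8) gives
$$\tau\ge\sigma(F_i)\ge\frac{\delta y_0}8\min\{1,r^2\Pr[X_i>y_0]\}.$$
Thus $r^2\Pr[X_i>y_0]\le\delta$. When $r^2t\le\delta$, we have $A_r(t)\ge\sin^2(r\sqrt t)\ge(1-\delta)r^2t$. Integrating over $y\ge y_0$ gives
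$$\mathbb E[(X_i-y_0)^+]\le\frac{\tau}{(1-\delta)^2r^2}.$$

It follows that $u(\mathrm{OPT})\le u(S^*)+y_0+K\tau/(1-\delta)^2$. Therefore
$$\frac{u(\mathrm{OPT})}{u(S^*)}\le1+\frac{8K^{2/3}+K/(1-\delta)^2}{1-e^{-K}}=K\big(1+O(K^{-1/3})\big).\qquad∎$$

### C.5 Proof of Theorem 5

List the vectors of $\mathbb F_2^k$ as $v_1,\dots,v_{2^k}$. Identify $v_i$ with the point $(i,\,2^k+1-i)\in\mathbb R_+^2$. These points are pairwise incomparable.

For a multiset of performances, let $g$ be the rank of the set of vectors whose points lie coordinatewise below at least one performance. Matroid rank is monotone and submodular, so $g$ satisfies (S) and (I). On the identified points, $g$ is ordinary rank.

We may assume $r<k$. For $0\le j\le k$, let $A$ be a uniform $k\times j$ binary matrix. Let $F_A$ be the law of $Az$, where $z$ is uniform in $\mathbb F_2^j$. Then $r$ trials from $F_A$ are the columns of $AZ$, where $Z$ is a uniform $j\times r$ matrix.

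Given $Z$, the rows of $AZ$ are independent and uniform in the row space of $Z$. The conditional expected grade therefore depends only on this row space, and not on $j$. A fixed subspace of $\mathbb F_2^r$ of dimension $d$ is the row space with probability
$$2^{-jr}\prod_{i=0}^{d-1}(2^j-2^i)=x_j^{\,r-d}\prod_{i=0}^{d-1}(1-2^ix_j),\qquad x_j=2^{-j}.$$
Hence $\mathbb E_A[\sigma(F_A)]=f(x_j)$ for a single polynomial $f$ of degree at most $r$.

Since $a^k(F_A)\le j$, we have $0\le f(x_j)\le r$ for $j\le r$. Apply Lagrange interpolation at $x_0,\dots,x_r$, and use $|x_k-x_i|\le x_i$ for $i\le r$. This gives
$$f(x_k)\le r\sum_{j=0}^r\prod_{i\ne j}\frac{x_i}{|x_i-x_j|}\le r\Big(\prod_{l\ge1}\frac1{1-2^{-l}}\Big)\sum_{n\ge0}\prod_{l=1}^n\frac1{2^l-1}<9r,$$
because the infinite product is below $3.5$ and the series is below $2.5$.

On the other hand, the kernel of a uniform $k\times k$ binary matrix has expected size below $2$. By Jensen's inequality, its expected nullity is at most $1$. So the product of two independent such matrices has expected rank at least $k-2$.

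For $j=k$, this means $\mathbb E_A[a^k(F_A)]\ge k-2$, and hence $f(x_k)\ge(k-2)/D$. Combining the two bounds gives $D\ge(k-2)/(9r)$. ∎
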